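\documentclass[12pt,a4paper,oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}

\newcommand{\und}{\mathsf{u}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[The agreement threshold in random frameworks]{The Threshold for Agreement of Stable and Preferred Semantics in Sparse Random Frameworks with Mutual Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{abstract argumentation, semantic agreement, kernels of digraphs, random digraphs, phase transition}

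\begin{abstract}
We determine when stable and preferred semantics agree, and when a stable extension exists, in sparse random argumentation frameworks with mutual attacks. There are $n$ arguments and no self-attacks. Independently for each pair of arguments, each one-way attack has probability $\alpha/n$ and a mutual attack has probability $\beta/n$, where $\alpha,\beta>0$ are arbitrary constants.

With probability tending to one, the two semantics agree if and only if a path-based condition of Zhang and Liu holds on a subframework that we call the core. With probability tending to one, a stable extension exists if and only if the grounded extension does not cut an odd cycle off from all its other attackers. Both criteria can be tested in polynomial time, although the two problems are $\Pi_2^p$-complete and NP-complete in general. We obtain both limiting probabilities in closed form. Agreement has positive limiting probability exactly when $\alpha$ is below a threshold $\alpha^*(\beta)\in(1,e)$, whereas existence has positive limiting probability for all $\alpha,\beta>0$.
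\end{abstract}

\maketitle

\section{Introduction}

In Dung's abstract argumentation \cite{dung}, a stable extension decides every argument, while a preferred extension may leave some undecided. For a finite framework, it is $\Pi_2^p$-complete to decide whether the two semantics have the same extensions \cite{dunne}. Stable extensions are the kernels of the reversed attack graph, so it is NP-complete to decide whether there is one \cite{chvatal}.

Research has therefore concentrated on sufficient conditions. The classical ones exclude odd cycles or limit controversy \cite{richardson,dung}, or require enough attacks to be mutual \cite{duchet,coste,baroni}. Zhang and Liu \cite{zl} recently unified and extended these conditions by means of relations defined from paths of strict, that is, one-way, attacks. They close by asking how far the path-based method reaches, and which conditions on paths or cycles give a stable extension without giving agreement. The hardness results rule out efficiently testable exact criteria for all frameworks, unless $\mathrm{P}=\mathrm{NP}$. They leave room for criteria that are exact for almost all frameworks. We find such criteria for sparse frameworks in which strict and mutual attacks both have positive density.

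Earlier work on random instances concerns existence. Fernandez de la Vega \cite{vega} and Tomescu \cite{tomescu} proved that dense random digraphs almost always have kernels. Gao \cite{gao} introduced a dense random framework with a separate parameter for mutual attacks and located a threshold for the existence of extensions. In the sparse range, Banderier, Le Bars and Ravelomanana \cite{banderier} treated trees and unicyclic digraphs. Wang, Wen and Mu \cite{wang} showed, in the language of logic programs, that the expected number of kernels converges when the arcs are independent and the mean degree is constant. Marcus, Turner, Bunin and Derrida \cite{marcus} studied the number of fixed points of sparse Boolean networks and derived its distribution in the frozen phase. In sparse models with independent arcs, the expected number of mutual attacks is bounded. We know of no earlier determination of the probability of agreement or of existence in sparse frameworks where a positive proportion of the attacks are mutual.

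In our model an argument has on average $\alpha$ strict attackers and $\beta$ mutual attackers, where $\alpha,\beta>0$ are fixed. Let $g$ be the least solution of
\begin{equation}\label{eq:g}
g=\exp\bigl(-(\alpha+\beta)e^{-\alpha g}\bigr),
\qquad\text{and put}\qquad
\tau=\alpha g,\quad \theta=\alpha e^{-(\alpha+\beta)g}.
\end{equation}
For $z\geq 0$, put
\begin{equation}\label{eq:psi}
\psi(z)=\exp\Bigl(-\sum_{\ell\geq3\text{ odd}}\frac{z^\ell}{\ell}\Bigr)
=\begin{cases}e^{z}\sqrt{(1-z)/(1+z)}&\text{if }z<1,\\ 0&\text{if }z\geq1.\end{cases}
\end{equation}
We prove that, as the number of arguments tends to infinity,
\[
\Prob(\text{the two semantics agree})\to\psi(\theta),
\qquad
\Prob(\text{a stable extension exists})\to\psi(\tau).
\]
For each $\beta>0$, the first limit is positive exactly when $\alpha$ is below a threshold $\alpha^*(\beta)\in(1,e)$. The second limit is always positive, and it tends to $1$ as $\alpha\to\infty$.

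Each formula comes from a structural equivalence that holds with probability tending to one. The Agreement Theorem (Theorem \ref{thm:agreement}) says that one of the conditions of \cite{zl} becomes necessary as well as sufficient once it is restricted to a suitable core. The Existence Theorem (Theorem \ref{thm:existence}) says that the only obstruction to a stable extension is an odd cycle whose other attackers are all defeated by the grounded extension. These theorems answer the two questions of Zhang and Liu for almost all frameworks in the model. The assumption $\beta>0$ is essential to the proofs, and we make no claim for $\beta=0$.

The main difficulty is to produce extensions, because the grounded extension leaves a positive fraction of the arguments undecided. Our Extension Theorem (Theorem \ref{thm:extension}) produces stable extensions with prescribed values on finitely many undecided arguments. To prove it, we give most mutual attacks a fixed direction and use the others as switches. We then apply the second moment method to the number of solutions \emph{averaged over the settings of the switches}. This averaging removes the contribution of nearly identical pairs of solutions, so that one calculation covers all densities.

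Several ingredients are known. Conditioning a second moment on short cycles is the method of Robinson and Wormald \cite{rw}. Counting tuples of states through their empirical distribution is standard for random Boolean networks \cite{samuelsson,marcus}. Recursions like \eqref{eq:g} go back to Karp and Sipser \cite{karp} and govern games on random trees \cite{holroyd}. Our comparison of two evaluations of one random tree is related to the notion of endogeny in \cite{aldous}.

Section \ref{sec:core} gives the deterministic criteria, and Section \ref{sec:random} describes the random model. Section \ref{sec:moment} contains the second moment argument. Section \ref{sec:extension} proves the Extension and Existence Theorems, and Section \ref{sec:agreement} proves the Agreement Theorem. Section \ref{sec:conclusion} lists some open questions.

\section{Argumentation Frameworks and Their Cores}\label{sec:core}

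We follow the notation of \cite{zl}. A \emph{framework} is a pair $AF=\langle A,R\rangle$, where $A$ is a finite set of arguments and $R$ is an irreflexive relation on $A$. We read $Ruv$ as ``$u$ attacks $v$''. This attack is \emph{strict} if $\neg Rvu$. Otherwise it is \emph{mutual}, and $u$ and $v$ are joined by a \emph{symmetric edge}. We write $AF{\downarrow}_B$ for the subframework induced by $B$, and $AF-B$ for $AF{\downarrow}_{A\setminus B}$.

Paths and cycles follow the direction of the attacks, and are \emph{strict} if all their attacks are. A path may repeat arguments. Unlike in \cite{zl}, a \emph{cycle} has at least three arguments and repeats none.

For $S\subseteq A$, let $S^+$ be the set of arguments attacked by $S$, let $\und(S)=A\setminus(S\cup S^+)$, and let $\mathcal F(S)$ be the set of arguments all of whose attackers lie in $S^+$. The set $S$ is \emph{conflict-free} if $S\cap S^+=\emptyset$. A conflict-free set is \emph{admissible} if $S\subseteq\mathcal F(S)$, and is a \emph{stable extension} if $\und(S)=\emptyset$. A \emph{preferred extension} is a maximal admissible set. Put $G_r=\mathcal F^r(\emptyset)$. The \emph{grounded extension} is $G=\bigcup_rG_r$.

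We use the following facts from \cite{dung}. The set $G$ is admissible, every admissible set lies in a preferred extension, and every stable extension is preferred. Every preferred extension $E$ satisfies $G\subseteq E=\mathcal F(E)$. The two semantics \emph{agree} if every preferred extension is stable.

\begin{defn}
Let $B\subseteq A$ and $u,v\in B$. We write $u\prec_Bv$ if $AF{\downarrow}_B$ contains a strict path of positive even length from $u$ to $v$, and also such a path from $w$ to $v$ for some $w$ with $Ruw$.
\end{defn}

This is the relation $\prec^{\mathcal P_2}_B$ of \cite{zl}. It increases with $B$.

\begin{thm}[{\cite[Sections 2, 4 and 5]{zl}}]\label{thm:zl}
Let $AF$ be a framework and $B\subseteq A$.
\begin{enumerate}
\item If $S$ is admissible in $AF$ and $S'$ is admissible in $AF{\downarrow}_{\und(S)}$, then $S\cup S'$ is admissible in $AF$.
\item The relation $\prec_B$ is well-founded iff there is no $v$ with $v\prec_Bv$.
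\item If $\prec_B$ is well-founded, then the two semantics agree in $AF{\downarrow}_B$.
\end{enumerate}
\end{thm}

The first lemma shows that the grounded extension always defeats an argument by a strict attack.

\begin{lem}\label{lem:strict}
Every argument in $G_r^+$ has a strict attacker in $G_r$. Hence $v\in G_{r+1}$ iff every attacker of $v$ has a strict attacker in $G_r$.
\end{lem}
\begin{proof}
Let $i\leq r$ be least with $u\in G_i^+$, and let $w\in G_i$ attack $u$. If $u$ attacked $w$, then $u$ would lie in $G_{i-1}^+$.
\end{proof}

Next we describe a familiar obstruction to stability; see \cite{schulz} for a general account.

\begin{defn}
A set $S$ \emph{isolates} a cycle $\gamma$ if $\gamma$ is strict and, for each $v$ on $\gamma$, every attacker of $v$ other than its predecessor on $\gamma$ lies in $S^+$.
\end{defn}

\begin{lem}\label{lem:isolate}
If an admissible set $S$ isolates an odd cycle $\gamma$, then $\gamma\subseteq\und(E)$ for every preferred extension $E\supseteq S$. In particular, the two semantics do not agree. If $S\subseteq G$, then there is no stable extension.
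\end{lem}
\begin{proof}
An argument of $\gamma$ lies in $E$ iff its predecessor lies in $E^+$, and it lies in $E^+$ iff its predecessor lies in $E$. If some argument of $\gamma$ were decided, then $E$ and $E^+$ would alternate around $\gamma$. This is impossible on an odd cycle.
\end{proof}

For a sufficient condition, we discard some arguments that every preferred extension decides.

\begin{defn}
An argument $v$ is \emph{settled} if it has an attacker $w$ such that every attacker of $w$ other than $v$ lies in $G^+$. The \emph{core} $K$ is the set of arguments in $\und(G)$ that are not settled.
\end{defn}

\begin{prop}\label{prop:core}
Every preferred extension $E$ satisfies $\und(E)\subseteq K$. If $\prec_K$ is well-founded, then the two semantics agree.
\end{prop}
\begin{proof}
By Theorem \ref{thm:zl}(1), $AF{\downarrow}_{\und(E)}$ has no nonempty admissible set. Also $\und(E)\subseteq\und(G)$. Suppose that $v\in\und(E)$ is settled by $w$. Neither $w$ nor any attacker of $w$ lies in $E$, so $w\in\und(E)$. The only possible attacker of $w$ in $\und(E)$ is $v$, which $w$ attacks. Thus $\{w\}$ is admissible in $AF{\downarrow}_{\und(E)}$, a contradiction.

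If $\prec_K$ is well-founded, then so is $\prec_{\und(E)}$. By Theorem \ref{thm:zl}(3), the empty set is then stable in $AF{\downarrow}_{\und(E)}$, which means that $\und(E)=\emptyset$.
\end{proof}

\begin{example}
Take a strict triangle and join one of its arguments $v$ to a fourth argument by a symmetric edge. Then $G=\emptyset$ and $v\prec_{\und(G)}v$, so restricting to $\und(G)$, as in \cite[Section 6]{zl}, does not make the relation well-founded. However, $v$ is settled and the core has no cycle, so the two semantics agree.
\end{example}

\section{Random Argumentation Frameworks}\label{sec:random}

Fix $\alpha,\beta>0$ for the rest of the paper, and put $d=\alpha+\beta$.

\begin{defn}
The \emph{random framework} $AF_n$ has arguments $1,\dots,n$. Independently for each pair $u<v$, there is a strict attack from $u$ to $v$ with probability $\alpha/n$, a strict attack from $v$ to $u$ with probability $\alpha/n$, a symmetric edge with probability $\beta/n$, and otherwise no attack.
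\end{defn}

Throughout, we allow these probabilities to be $(\alpha+o(1))/n$ and $(\beta+o(1))/n$. Our results therefore also apply after a fixed finite set of arguments is deleted. An event holds \emph{with high probability} if its probability tends to $1$ as $n\to\infty$.

The local structure of $AF_n$ is described by the \emph{attack tree}. This is the random rooted tree in which each argument has a Poisson($\alpha$) number of \emph{strict children}, which attack it strictly, and a Poisson($\beta$) number of \emph{mutual children}, which are joined to it by symmetric edges. All these numbers are independent. We use the following standard facts, which follow from subgraph counts and breadth-first exploration; see \cite[Chapters 3 and 5]{jlr}. Fix a length $L$, a radius, and finitely many distinguished arguments.
\begin{itemize}
\item With high probability, the neighbourhoods of the distinguished arguments and of the cycles of length at most $L$ are disjoint, and contain no further cycle of the underlying undirected graph.
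\item The number of cycles of length at most $L$ is bounded in probability. The numbers of strict cycles of lengths $\ell=3,\dots,L$ converge to independent Poisson variables with means $\alpha^\ell/\ell$.
\item Jointly with these counts, and up to the fixed radius, the distinguished arguments and the arguments on these cycles carry independent attack trees in the limit, the edges of the cycles being omitted. Each also strictly attacks a Poisson($\alpha$) number of further arguments. These \emph{targets} have independent attack trees and targets of their own.
\end{itemize}

\begin{defn}
No argument of an attack tree is \emph{$0$-safe}. An argument is \emph{$(r+1)$-safe} if each of its children has an $r$-safe strict child.
\end{defn}

By Lemma \ref{lem:strict}, an argument is $r$-safe iff it belongs to $G_r$ in the subtree formed by it and its descendants. For the root or a strict child, this is the same as belonging to $G_r$ in the whole framework. The probability of being $r$-safe is $g_r=\varphi^r(0)$, where
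\[
\varphi(y)=\exp(-de^{-\alpha y}).
\]
The function $\varphi$ is increasing, so $g_r$ increases to its least fixed point, which is the number $g$ in \eqref{eq:g}. For $c>0$, let $y_c$ be the solution of $y=e^{-cy}$. The product $cy_c$ increases strictly with $c$, equals $1$ at $c=e$, and tends to infinity.

\begin{lem}\label{lem:basin}
We have $g<y_\alpha$, $\varphi'(g)<1$ and $\tau<\min\{1,1/(\alpha y_\alpha)\}$. Moreover, $\varphi^r(y)\to g$ for every $y\in[0,y_\alpha]$.
\end{lem}
\begin{proof}
Since $\varphi(y_\alpha)=e^{-dy_\alpha}<y_\alpha$, the function $\varphi$ maps $[0,y_\alpha]$ into itself and $g<y_\alpha$. Let $y$ be any fixed point in this interval, and put $t=\alpha y$ and $s=de^{-t}$. Then $y=e^{-s}$, $\varphi'(y)=st$ and $t\leq\alpha y_\alpha<s$. Also
\[
s/t=(d/\alpha)e^{s-t}>e^{s-t}.
\]
The geometric mean is at most the logarithmic mean, so $\sqrt{st}\leq(s-t)/\log(s/t)<1$. Thus $\varphi'<1$ at every fixed point in the interval, and $g$ is the only one. The iterates are monotone and hence converge to $g$. The bounds on $\tau=t$ follow from $st<1$ and $s>\alpha y_\alpha\geq t$.
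\end{proof}

\section{Frameworks without Short Cycles}\label{sec:moment}

In this section we construct stable extensions in a random framework conditioned to have no short cycles. We need enough control over them to put the short cycles back later.

\begin{defn}
A labelling $\chi:A\to\{0,1\}$ is \emph{stable outside} $X\subseteq A$ if $\chi^{-1}(1)$ is conflict-free and attacks every argument of $A\setminus X$ that is labelled $0$.
\end{defn}

Add to $AF_n$ a fixed number $j$ of unattacked arguments, called \emph{controls}. Each control attacks each of $1,\dots,n$ independently with probability $\alpha/n$. Call the arguments $1,\dots,k$ \emph{ports}. Give each symmetric edge a direction by a fair coin. An \emph{oriented cycle} is a cycle that traverses its symmetric edges in the chosen directions. Let $\mathcal N_L$ be the event that there is no oriented cycle of length at most $L$.

We need the following counting lemma.

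\begin{lem}\label{lem:count}
Let $P$ be the simplex of probability vectors on a finite set, and let $\Psi_N:P\to P$ be $C^1$ maps converging in $C^1$ to $\Psi$. Suppose that $\Psi$ maps $P$ into its interior, has exactly one fixed point $\pi$, and satisfies $\Delta:=\det(\mathrm{Id}-D\Psi(\pi))>0$. For a vector $\mathbf k$ of nonnegative integers with sum $N$, let $q_N(\mathbf k)$ be the probability that $N$ independent samples from $\Psi_N(\mathbf k/N)$ have counts $\mathbf k$. Then the measure with mass $q_N(\mathbf k)$ at each point $\mathbf k/N$ converges weakly to the measure with mass $1/\Delta$ at $\pi$.
\end{lem}
\begin{proof}
Each $\Psi_N$ has a fixed point $\pi_N$, and $\pi_N\to\pi$. There is $\eta>0$ such that $|p-\Psi_N(p)|\geq\eta|p-\pi_N|$ for all $p\in P$ and large $N$. This follows from $\Delta\neq0$ near $\pi$, and from compactness elsewhere. Write $\mathbf k=N\pi_N+\sqrt N\,\mathbf u$ and $D_0=\dim P$. Stirling's formula now gives $q_N(\mathbf k)\leq CN^{-D_0/2}e^{-|\mathbf u|^2/C}$ for a constant $C$.

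For bounded $\mathbf u$ we have
\[
\mathbf k-N\Psi_N(\mathbf k/N)=\sqrt N\bigl((\mathrm{Id}-D\Psi(\pi))\mathbf u+o(1)\bigr).
\]
The local limit theorem for the multinomial distribution therefore gives
\[
N^{D_0/2}q_N(\mathbf k)=\phi\bigl((\mathrm{Id}-D\Psi(\pi))\mathbf u\bigr)+o(1),
\]
where $\phi$ is a Gaussian probability density. By dominated convergence, the total mass tends to the integral of this function of $\mathbf u$, which is $1/\Delta$. The upper bound shows that the mass concentrates at $\pi$.
\end{proof}

In the next proposition it is important that $L$ does not depend on $j$ or $k$.

\begin{prop}\label{prop:ports}
There is $x\in(0,1)$ with $e^{-dx}\leq y_\alpha$ and the following property. For every $\eps>0$ there is $L$ such that, for all $j,k$ and every $f:\{0,1\}^k\to\{0,1\}^j$, the framework conditioned on $\mathcal N_L$ can be coupled with a random vector $\sigma\in\{0,1\}^k$ so that:
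\begin{enumerate}
\item the law of $\sigma$ converges to that of $k$ independent Bernoulli$(x)$ variables;
\item with probability at least $1-\eps-o(1)$, some labelling that is stable outside the controls equals $\sigma$ on the ports and $f(\sigma)$ on the controls.
\end{enumerate}
\end{prop}

\begin{proof}
Put $c=\alpha+\beta/2$.

\smallskip\noindent\emph{Step 1: independent rows.}
For every ordered pair $(u,v)$ of non-controls, including $u=v$, independently place a \emph{strict arc} from $u$ to $v$ with probability $\alpha/(n-c)$, a \emph{reversible arc} with probability $\beta/(2(n-c))$, and otherwise no arc. Add strict arcs from the controls as before. Let $X$ count the directed cycles of length at most $L$, where $L\geq3$ and cycles of length $1$ and $2$ are now included. Conditioning on $X=0$, and reading reversible arcs as symmetric edges with a direction, gives exactly our model conditioned on $\mathcal N_L$.

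The \emph{row} of a non-control $v$ is the set of arcs into $v$, and its \emph{tails} are their starting points. Before the conditioning, the rows are independent and identically distributed. We work in this unconditioned model until Step 6.

\smallskip\noindent\emph{Step 2: switches.}
A non-control is a \emph{source} if its row is empty, a \emph{leaf} if its row is a single reversible arc from a source, and \emph{regular} otherwise. A source and its leaves form a \emph{star}. Reveal all stars and condition on them. By the law of large numbers, we may assume that the proportions of sources with leaves, sources without leaves, leaves and regular arguments converge to fixed positive constants. The sources have total proportion $e^{-c}$. Write $\nu$ for the proportion of regular arguments. We may also assume that every star has at most $\log n$ arguments.

The rows of the regular arguments remain independent. Each is an unconditioned row, conditioned to be neither empty nor a single reversible arc from a source. This event has probability $\nu+o(1)$. All directed cycles consist of regular arguments.

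Fix a small $\rho>0$, to be chosen in Step 3. A random \emph{setting} labels the stars as follows. Each star with at least one leaf is flipped independently with probability $\rho$. In a flipped star the source gets $0$ and the leaves get $1$. In any other star the source gets $1$ and the leaves get $0$. Given a setting and labels for the controls, a \emph{solution} is an extension $\chi$ to all arguments such that every regular $v$ satisfies
\begin{equation}\label{eq:rule}
\chi(v)=1\iff\chi(u)=0\text{ for every tail $u$ of the row of $v$}.
\end{equation}
When $X=0$, every solution is stable outside the controls. Indeed, every arc ends at a regular argument or a leaf, so its ends are not both labelled $1$. A regular argument or leaf labelled $0$ has a tail labelled $1$. A source labelled $0$ is attacked by its leaves.

\smallskip\noindent\emph{Step 3: fixed points.}
Let $m\in\{1,2\}$ and take $m$ independent settings, so that labels lie in $\{0,1\}^m$. Call the settings \emph{typical} if the numbers of sources and of leaves with each label are within $n^{2/3}$ of their means. By Hoeffding's inequality, the probability that they are not typical is smaller than every power of $1/n$.

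Suppose that the settings are typical and that the regular arguments carry labels with empirical distribution $p$. Let $\Phi_m(p)$ be the limiting law of the label that \eqref{eq:rule} computes, coordinatewise, from a random regular row. For nonempty $T\subseteq\{1,\dots,m\}$, this label is $1$ throughout $T$ with probability
\begin{equation}\label{eq:row}
\nu^{-1}\bigl(e^{-cs_T}-e^{-c}(1+\beta o_T/2)\bigr).
\end{equation}
Here $s_T$ is the proportion of all arguments with a $1$ somewhere in $T$. The constant $o_T$ is the limiting proportion of arguments that are sources labelled $0$ throughout $T$. For finite $n$ the same formula holds with constants changed by $o(1)$, so the convergence to $\Phi_m$ is in $C^1$. Changing boundedly many labels does not affect the limit.

A single strict arc from a source is a regular row, and every label occurs on a positive proportion of the sources. Hence $\Phi_m$ maps the simplex into its interior. This is the purpose of the switches.

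For $m=2$, let $x_1$ and $x_2$ be the proportions of all arguments with a $1$ in the first and second coordinate, and let $z$ be the proportion labelled $(1,1)$. These are affine coordinates for $p$. By \eqref{eq:row}, $\Phi_2$ takes the form
\begin{equation}\label{eq:map}
x_i\mapsto e^{-cx_i}+\kappa_1\quad(i=1,2),
\qquad
z\mapsto e^{-c(x_1+x_2-z)}+\kappa_2,
\end{equation}
with constants $\kappa_1,\kappa_2$. The first of these maps is $\Phi_1$. It is decreasing, so it has a unique fixed point $x$, and $x\in(0,1)$. As $\rho\to0$ we have $\kappa_1\to0$ and hence $x\to y_c$. Since $dy_c>cy_c>\alpha y_\alpha$, we can fix $\rho$ so that $dx\geq\alpha y_\alpha$, that is, $e^{-dx}\leq y_\alpha$.

When $x_1=x_2=x$, the second map in \eqref{eq:map} is convex and sends the interval of possible values of $z$ into its interior. It therefore has a unique fixed point $z$, at which its derivative is less than $1$. Thus $\Phi_m$ has a unique fixed point $\pi_m$. Put
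\[
\lambda_1=-ce^{-cx},\qquad\lambda_2=ce^{-c(2x-z)}<1.
\]
The Jacobian of \eqref{eq:map} is triangular, so the determinants in Lemma \ref{lem:count} are
\[
\Delta_1=1-\lambda_1,\qquad\Delta_2=(1-\lambda_1)^2(1-\lambda_2).
\]

\smallskip\noindent\emph{Step 4: the neighbourhoods of the ports.}
Starting at the ports, follow arcs backwards to depth $h$, stopping at arguments of stars. Let $\mathcal T$ be the result. It records the rows of the regular arguments at depth less than $h$. It also records whether each argument reached is regular, a leaf, a source with leaves, or a source without leaves. With high probability, $\mathcal T$ consists of $k$ disjoint trees, contains no control, and meets each star at most once. Its law converges to that of $k$ independent branching trees cut at depth $h$.

In one of these limiting trees, label the arguments of stars independently, with the probabilities of a random setting. Label the regular arguments at depth $h$ independently with law $\pi_1$, and evaluate towards the root by \eqref{eq:rule}. Let $\xi^{(h)}$ be the probability, given the tree, that the root gets $1$. Since $\pi_1$ is a fixed point, $\xi^{(h)}$ is a bounded martingale in $h$. Call its limit $\xi$. For the ports, these limits $\xi_1,\dots,\xi_k$ are independent and have mean $x$.

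Now evaluate the same tree twice, independently. For a regular root, the resulting pair has law $\Phi_2^h(\pi_1\otimes\pi_1)$. As $h\to\infty$, this converges to the law of two Bernoulli$(\xi)$ variables that are independent given $\xi$. The limit is a fixed point of $\Phi_2$, so it equals $\pi_2$.

For $\sigma\in\{0,1\}^k$, put
\[
W(\sigma)=\prod_{i=1}^k\xi_i^{\sigma_i}(1-\xi_i)^{1-\sigma_i},
\qquad
W_m(\sigma)=\Ex[W(\sigma)^m\mid\mathcal T].
\]
Suppose that the stars are labelled by $m$ independent settings and that the regular arguments at depth $h$ get independent labels with law $\pi_m$. By the description of $\pi_m$ just given, $W_m(\sigma)$ is the probability that evaluating $\mathcal T$ gives $\sigma$ at the ports in all $m$ coordinates.

\smallskip\noindent\emph{Step 5: moments.}
Condition on the stars and on a forest $\mathcal T$ as above, of a fixed isomorphism type. Fix $\sigma$ and label the controls by $f(\sigma)$. Let $Z$ be the number of solutions equal to $\sigma$ on the ports, averaged over the random setting. Put $W_0=\Delta_0=1$, read $Z^0$ as $1$, and let
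\[
\mu_0=\sum_{\ell=1}^L\frac{c^\ell}{\ell},\qquad
\mu_1=\sum_{\ell=1}^L\frac{c^\ell+\lambda_1^\ell}{\ell},\qquad
\mu_2=\sum_{\ell=1}^L\frac{c^\ell+2\lambda_1^\ell+\lambda_2^\ell}{\ell}.
\]
We claim that
\begin{equation}\label{eq:moments}
\Ex\bigl[Z^m\mathbf 1_{X=0}\bigr]\to W_m(\sigma)\,e^{-\mu_m}/\Delta_m
\qquad(m=0,1,2).
\end{equation}
We treat $m=1,2$. The case $m=0$ is the same calculation without labels.

The variable $Z^m$ counts $m$-tuples of solutions, averaged over $m$ independent settings. Let $F$ be a bounded set of regular arguments that includes those of $\mathcal T$. Fix the settings and the labels on $F$. Consider the labellings of the other $N$ regular arguments with count vector $\mathbf k$, and add up the probabilities that these $N$ arguments all obey \eqref{eq:rule}. Their rows are independent and identically distributed, so the sum is exactly the multinomial probability $q_N(\mathbf k)$ of Lemma \ref{lem:count}.

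There are $O(n^3)$ count vectors and each has $q_N(\mathbf k)\leq1$. Hence settings that are not typical contribute $o(1)$ to \eqref{eq:moments}, and we omit them from $Z^m$ for the rest of this step. For typical settings, Lemma \ref{lem:count} applies uniformly. The rows of $F$ are independent of the other rows. Thus, in the limit, the arguments outside $F$ contribute a factor $1/\Delta_m$, and the unrevealed rows in $F$ see regular labels with empirical distribution $\pi_m$.

First let $F$ be the set of regular arguments of $\mathcal T$. Its unrevealed rows are those at depth $h$, and they produce independent labels with law $\Phi_m(\pi_m)=\pi_m$. By Step 4, $\Ex Z^m\to W_m(\sigma)/\Delta_m$.

Next expand $\Ex[Z^mX(X-1)\cdots(X-i+1)]$ over ordered $i$-tuples of distinct cycles, and add their arguments to $F$. A row with a regular tail is automatically regular. So an unrevealed row contains $s\geq1$ prescribed regular tails with probability $(1+o(1))\nu^{-1}(c/n)^s$, and given this, its other entries are unconditioned.

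Tuples whose cycles meet each other or meet $\mathcal T$ contribute $O(1/n)$, because they have more unrevealed arcs than arguments outside $\mathcal T$. Indeed, each argument outside $\mathcal T$ is entered by an unrevealed arc. A cycle meeting $\mathcal T$ also enters an argument at depth $h$. If no cycle meets $\mathcal T$ but two cycles meet, then some argument is entered twice.

In the remaining tuples, a cycle of length $\ell$ can be placed in $(1+o(1))(\nu n)^\ell/\ell$ ways. It therefore contributes $c^\ell/\ell$ times the expected number of labellings of the cycle that obey \eqref{eq:rule}. In one coordinate, this number is $1+(-1)^\ell$ if all the other tails of its rows are labelled $0$, and is $1$ otherwise. For one row, all other tails are $0$ in a given coordinate with probability $e^{-cx}$, and in both coordinates with probability $e^{-c(2x-z)}$. So the cycle contributes the $\ell$th term of $\mu_m$, and
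\[
\Ex[Z^mX(X-1)\cdots(X-i+1)]\to\mu_m^i\,W_m(\sigma)/\Delta_m
\]
for every $i$. The Bonferroni inequalities give \eqref{eq:moments}.

\smallskip\noindent\emph{Step 6: conclusion.}
By the Cauchy--Schwarz inequality and \eqref{eq:moments}, whenever $W_1(\sigma)>0$,
\begin{align*}
\Prob(Z>0\mid\text{stars},\mathcal T,X=0)
&\geq\frac{\Ex[Z\mathbf 1_{X=0}]^2}{\Ex[Z^2\mathbf 1_{X=0}]\,\Prob(X=0)}\\
&\to\frac{W_1(\sigma)^2}{W_2(\sigma)}(1-\lambda_2)e^{\mu_0+\mu_2-2\mu_1}
=\frac{W_1(\sigma)^2}{W_2(\sigma)}\exp\Bigl(-\sum_{\ell>L}\frac{\lambda_2^\ell}{\ell}\Bigr).
\end{align*}
Since $\lambda_2<1$, we can choose $L$, depending only on $\eps$, $\alpha$ and $\beta$, so that the last factor exceeds $1-\eps/2$.

By the case $m=0$ of \eqref{eq:moments}, conditioning on $X=0$ does not change the limiting law of $\mathcal T$. Given $\mathcal T$, choose $\sigma$ with probability $W_1(\sigma)$. Then (1) holds. The lower limit of the probability in (2) is at least
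\[
(1-\eps/2)\,\Ex\sum_\sigma W_1(\sigma)^3/W_2(\sigma),
\]
where $0/0=0$. As $h\to\infty$, we have $W_m(\sigma)\to W(\sigma)^m$ almost surely. By Fatou's lemma, the lower limit of the expectation is at least $\Ex\sum_\sigma W(\sigma)=1$. A sufficiently large $h$ gives (2).
\end{proof}

\section{Existence of Stable Extensions}\label{sec:extension}

We now restore the short cycles. Proposition \ref{prop:ports} supplies only random values at the ports. We place the ports far from the cycles and use the mutual attacks in between to obtain the values we want.

\begin{thm}[Extension Theorem]\label{thm:extension}
Let $\alpha,\beta>0$, let $I$ and $O$ be fixed disjoint finite sets of arguments, and let $\eps>0$. There are $L$ and $r_0$ such that, for every $r\geq r_0$, with probability at least $1-\eps-o(1)$ one of the following holds in $AF_n$:
\begin{enumerate}
\item $G_r$ isolates an odd cycle of length at most $L$;
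\item $I$ meets $G_r^+$, or $O$ meets $G_r$;
\item some stable extension contains $I$ and is disjoint from $O$.
\end{enumerate}
\end{thm}

\begin{proof}
Take $L$ from Proposition \ref{prop:ports} for $\eps/2$, give the symmetric edges random directions, and let $r\geq2$.

\smallskip\noindent\emph{Cutting the framework.}
Put $O$ and the arguments on oriented cycles of length at most $L$ at level $0$, and put $I$ at level $1$. Explore attackers, placing the new attackers of level $i$ at level $i+1$, and stop at level $2r-1$. Call the arguments of the last level \emph{ports} and those of earlier levels \emph{controls}. Let $H$ consist of these arguments, the attacks on controls, and both directions of the symmetric edges at controls. With high probability, $H$ is a disjoint union of cycles with trees attached and of trees rooted at $I\cup O$. Its size is bounded in probability, so it suffices to treat each isomorphism type separately.

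Condition on $H$ and delete its attacks. We claim that the remaining framework is within total variation distance $o(1)$ of the conditioned model of Proposition \ref{prop:ports}. Prescribing the attacks on controls leaves the pairs of non-controls untouched. Apart from boundedly many pairs, it leaves each control strictly attacking each non-control independently with probability $(\alpha+o(1))/n$. The only other information is that there is no further oriented cycle of length at most $L$. Such a cycle through a control would need a short path, outside $H$, between two of the controls and ports, which has probability $O(1/n)$. Since $\Prob(\mathcal N_L)$ is bounded away from $0$, the claim follows.

Suppose that a labelling of $H$ is stable outside the ports, that a labelling of the remaining framework is stable outside the controls, and that they agree on ports and controls. Then together they define a stable extension of $AF_n$.

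\smallskip\noindent\emph{Labelling $H$.}
Let $\sigma$ be a labelling of the ports. A port is \emph{available} if it is labelled $1$. An argument at an even level is \emph{refutable} if it has an available child. A control at an odd level is \emph{available} if all its strict children are refutable.

The subtree of any argument off the cycles has a \emph{default} labelling, which extends $\sigma$ and gives a control $1$ iff all its children have $0$. It is stable outside the ports. By induction from the ports, the subtree also has a labelling that extends $\sigma$, is stable outside the ports, and gives its root $1$ if the root is available and $0$ if the root is refutable:
\begin{itemize}
\item For a refutable root, give an available child the label $1$ by induction, and use the default for the other children.
\item For an available control, give its strict children the label $0$ by induction. Its mutual children are at an even level, so they are not ports, and it attacks them. Label them $0$ and use the default for their children.
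\end{itemize}

Label the trees rooted at $I\cup O$, and the subtrees of the children of cycle arguments, in this way. Use the default where the root is neither available nor refutable. On each cycle, give $0$ to the arguments that have a child labelled $1$.

What remains of the cycle has a stable extension, unless it is the whole cycle and is strict and odd. Indeed, on a whole even cycle we take alternate arguments. If we have a proper part of the cycle, or if there is a symmetric edge, we can keep one direction of each symmetric edge so that the result is acyclic. Its stable extension remains stable when the other directions are restored.

We thus obtain a labelling of $H$ that extends $\sigma$, is stable outside the ports, and is $1$ on $I$ and $0$ on $O$, provided that
\begin{itemize}
\item[$(*)$] every argument of $I$ is available, every argument of $O$ is refutable, and every strict odd cycle of $H$ has a refutable argument.
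\end{itemize}
Let $f(\sigma)$ be its restriction to the controls, chosen arbitrarily when $(*)$ fails. Apply Proposition \ref{prop:ports}. The resulting port labels are asymptotically independent Bernoulli$(x)$ variables, independent of $H$. The probability that $(*)$ holds and (3) fails is at most $\eps/2+o(1)$.

\smallskip\noindent\emph{Comparison with the grounded extension.}
Compare $\sigma$ with the labelling that gives every port $1$. Passing to the latter preserves availability. In the limit $n\to\infty$, an argument at level $1$ is available under the two labellings with probabilities
\[
\exp\bigl(-\alpha\varphi^{r-2}(e^{-dx})\bigr)
\qquad\text{and}\qquad
\exp\bigl(-\alpha\varphi^{r-2}(e^{-d})\bigr).
\]
Since $e^{-d}\leq e^{-dx}\leq y_\alpha$, Lemma \ref{lem:basin} shows that both tend to $e^{-\alpha g}$ as $r\to\infty$. The number of arguments at level $1$ is bounded in probability and does not depend on $r$. So for large $r$, with probability at least $1-\eps/2-o(1)$, the same arguments at level $1$ are available under both labellings.

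When all ports are labelled $1$, an argument at level $2$ fails to be refutable iff it is $(r-1)$-safe. An unavailable argument at level $1$ then has a strict attacker in $G_{r-1}$. Hence, on the event just described, failure of $(*)$ implies (1) or (2).
\end{proof}

Write $\psi_L(z)$ for the exponential in \eqref{eq:psi} with the sum restricted to $\ell\leq L$. It decreases to $\psi(z)$ as $L\to\infty$.

\begin{thm}[Existence Theorem]\label{thm:existence}
Let $\alpha,\beta>0$. With high probability, $AF_n$ has a stable extension iff its grounded extension isolates no odd cycle. The probability that it has a stable extension tends to $\psi(\tau)>0$.
\end{thm}
\begin{proof}
For a strict cycle with a tree-like neighbourhood, Lemma \ref{lem:strict} shows that $G_r$ isolates the cycle iff each of its arguments is $(r+1)$-safe in its own attack tree. So the probability that $G_r$ isolates no odd cycle of length at most $L$ tends to $\psi_L(\alpha g_{r+1})$. Letting $r,L\to\infty$ gives
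\[
\limsup_n\Prob(G\text{ isolates no odd cycle})\leq\psi(\tau).
\]
Since $\psi_L(\alpha g_{r+1})\geq\psi(\tau)$, Theorem \ref{thm:extension} with $I=O=\emptyset$ gives
\[
\liminf_n\Prob(\text{there is a stable extension})\geq\psi(\tau).
\]
By Lemma \ref{lem:isolate}, the second event is contained in the first. Hence both probabilities tend to $\psi(\tau)$, and the difference of the events has probability $o(1)$. Finally, $\tau<1$ by Lemma \ref{lem:basin}.
\end{proof}

The Extension Theorem also determines the status of almost all individual arguments.

\begin{cor}\label{cor:acceptance}
Let $\alpha,\beta>0$. With high probability, if $AF_n$ has a stable extension, then all but $o(n)$ arguments of $\und(G)$ belong to some stable extension and are missing from another.
\end{cor}
\begin{proof}
Apply Theorem \ref{thm:extension} with $(I,O)=(\{1\},\emptyset)$ and with $(I,O)=(\emptyset,\{1\})$. If there is a stable extension and $1\in\und(G)$, then alternatives (1) and (2) fail. So the probability that there is a stable extension and that the argument $1$ is an exception tends to $0$. Symmetry and Markov's inequality finish the proof.
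\end{proof}

\section{The Agreement Threshold}\label{sec:agreement}

Let $\mathcal D_{L,r}$ be the event that some strict odd cycle $\gamma$ of length at most $L$ has no attacker in the set $G_r$ of $AF_n-\gamma$. When the neighbourhood of $\gamma$ is tree-like, this says that no argument of $\gamma$ has an $r$-safe child. Therefore
\begin{equation}\label{eq:D}
\Prob(\mathcal D_{L,r})\to1-\psi_L(\theta_r),
\qquad\text{where }\theta_r=\alpha e^{-dg_r}\text{ decreases to }\theta.
\end{equation}
We show first that such a cycle destroys agreement, and then that for $\theta<1$ nothing else does.

\begin{lem}\label{lem:trap}
For every fixed $L$,
\[
\lim_{r\to\infty}\limsup_{n\to\infty}
\Prob(\mathcal D_{L,r}\text{ holds and no admissible set isolates an odd cycle})=0.
\]
\end{lem}
\begin{proof}
A \emph{neighbour} of a set $Y$ is an argument outside $Y$ that attacks or is attacked by $Y$. Call $Y$ a \emph{trap} if it induces a strict odd cycle with trees of strict attacks directed away from the cycle, and no neighbour of $Y$ lies in the set $G_r$ of $AF_n-Y$. The \emph{size} of $Y$ is the number of its arguments and neighbours. Let $\eps>0$.

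We first find a trap of bounded size. In the local limit around a strict odd cycle $\gamma$, start from $Y=\gamma$ and repeatedly add the targets of $Y$ that are $r$-safe in their own attack trees. This is a branching process with mean $\alpha g_r\leq\tau<1$. Conditioning an argument to be $r$-safe only thins its children, so each argument of $Y$ has on average at most $\alpha+d$ children and targets. Hence the expected size of $Y$ is at most $|\gamma|(1+\alpha+d)/(1-\tau)$, whatever $r$ is.

Suppose that no argument of $\gamma$ has an $r$-safe child. The targets left outside $Y$ are not $r$-safe, by construction. A child of an argument of $Y\setminus\gamma$ has an $(r-1)$-safe strict child, so it is not $r$-safe either. Thus $Y$ is a trap. Consequently there is $M$, independent of $r$, such that the probability that $\mathcal D_{L,r}$ holds without a trap of size at most $M$ is at most $\eps+o(1)$.

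A \emph{configuration} specifies a set $Y$ of the above shape and of size at most $M$, together with all attacks that involve $Y$. Its underlying graph has at least as many edges as vertices. So the probabilities of all configurations have sum at most a constant $C=C(M)$. Given a configuration, $AF_n-Y$ is a random framework on $n-|Y|$ arguments. Apply Theorem \ref{thm:extension} to it, with error $\eps/C$, with $I=\emptyset$, and with $O$ the set of neighbours of $Y$. Summing over configurations, we find that for large $r$, with probability at least $1-\eps-o(1)$, alternative (1) or (3) holds for every trap of size at most $M$.

In alternative (1), we may assume that the isolated cycle is at distance more than $2r+2$ from $O$, since this fails with conditional probability $o(1)$. Then $G_r$ also isolates it in $AF_n$. In alternative (3), we get a stable extension $E$ of $AF_n-Y$ that contains no neighbour of $Y$. No argument of $Y$ attacks $E$, so $E$ is admissible in $AF_n$. It attacks every neighbour of $Y$, so it isolates the cycle of $Y$.

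The probability in the lemma is therefore at most $2\eps+o(1)$ for all large $r$.
\end{proof}

\begin{lem}\label{lem:long}
Suppose that $\theta<1$. For every $\eps>0$ there is $L$ such that, with probability at least $1-\eps-o(1)$, every cycle in the core that traverses at most one symmetric edge has length at most $L$.
\end{lem}
\begin{proof}
Choose $r$ and $\eta>0$ with $\vartheta:=\alpha(e^{-dg_r}+2\eta)<1$. Choose $B$ so that the attack tree has more than $B$ arguments up to depth $2r$ with probability less than $\eta$. Fix $\ell\leq\log^2n$ distinct arguments and condition on the attacks among them. We claim that, for large $n$, they are all unsettled with probability at most $(\vartheta/\alpha)^\ell$.

Mark these arguments as seen and treat them in turn. For the current argument $v$, reveal its unseen attackers. Then reveal all attackers of the newly seen arguments, level by level and one at a time, down to depth $2r$ from $v$. Abandon $v$ if more than $B$ new arguments appear, or if a new argument has an attacker, other than its parent, that was already seen.

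Only $O(\log^2n)$ arguments are ever seen. Pairs of unseen arguments, and pairs consisting of $v$ and an unseen argument, have not been examined before the turn of $v$. So, given the past, this exploration is within total variation distance $o(1)$ of the same exploration of an attack tree. With conditional probability at least $1-e^{-dg_r}-\eta-o(1)$, it is completed and finds an $r$-safe child $w$ of $v$. Every attacker of $w$ other than $v$ then lies in $G^+$, so $v$ is settled. This proves the claim.

For $\ell=\lfloor\log^2n\rfloor$, the expected number of strict paths through $\ell$ distinct arguments of the core is at most $n\vartheta^\ell/\alpha=o(1)$. This excludes cycles of the stated kind that are longer than $\log^2n$. The expected number with length between $L+1$ and $\log^2n$ is at most $(1+\beta/\alpha)\sum_{\ell>L}\vartheta^\ell$, which is less than $\eps$ for large $L$.
\end{proof}

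\begin{thm}[Agreement Theorem]\label{thm:agreement}
Let $\alpha,\beta>0$. With high probability, the following statements about $AF_n$ are all true or all false:
\begin{enumerate}
\item every preferred extension is stable;
\item the relation $\prec_K$ is well-founded;
\item the core contains no strict odd cycle;
\item no admissible set isolates an odd cycle.
\end{enumerate}
The probability of each tends to $\psi(\theta)$.
\end{thm}
\begin{proof}
In every framework, (2) implies (1) by Proposition \ref{prop:core}. It also implies (3), because $v\prec_Kv$ for each $v$ on a strict odd cycle in $K$. By Lemma \ref{lem:isolate} and Proposition \ref{prop:core}, each of (1) and (3) implies (4). It is therefore enough to prove
\[
\limsup_n\Prob(\text{(4) holds})\leq\psi(\theta)\leq\liminf_n\Prob(\text{(2) holds}).
\]
The first inequality follows from Lemma \ref{lem:trap} and \eqref{eq:D}, by letting $r\to\infty$ and then $L\to\infty$.

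The second inequality is trivial if $\theta\geq1$. Let $\theta<1$ and $\eps>0$, and take $L$ from Lemma \ref{lem:long}. Suppose that the conclusion of that lemma holds and that (2) fails. Then $v\prec_Kv$ for some $v$. So $v$ lies on a strict cycle in $K$, and there is a strict path of even length in $K$ from some $w$ to $v$, where $Rvw$.

If the attack from $v$ to $w$ is mutual, then $v$ also lies on a cycle in $K$ with exactly one symmetric edge. This gives two intersecting cycles of length at most $L$, which has probability $o(1)$. If the attack is strict, then $K$ contains a closed strict path of odd length, and hence a strict odd cycle $\gamma$. Its length is at most $L$, so we may assume that its neighbourhood is tree-like. An $r$-safe child settles its parent, so $\gamma$ witnesses $\mathcal D_{L,r}$.

By \eqref{eq:D}, statement (2) therefore has probability at least $\psi_L(\theta_r)-\eps-o(1)$. Let $r\to\infty$, use $\psi_L\geq\psi$, and let $\eps\to0$.
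\end{proof}

It remains to describe the region in which $\theta<1$.

\begin{cor}\label{cor:threshold}
For every $\beta>0$ there is $\alpha^*(\beta)\in(1,e)$ such that the limiting probability of agreement is positive iff $\alpha<\alpha^*(\beta)$. We have $\alpha^*(\beta)\to e$ as $\beta\to0$, and $\alpha^*(\beta)\to1$ as $\beta\to\infty$. The limiting probability that a stable extension exists tends to $1$ as $\alpha\to\infty$.
\end{cor}
\begin{proof}
Put $t=\alpha g$ and $s=de^{-t}$, so that $g=e^{-s}$. By Lemma \ref{lem:basin}, $t<1$ and $st<1$, and $g$ is a smooth function of $\alpha$. We have $\log\theta=\log\alpha-dg$, so $\theta<1$ when $\alpha\leq1$. If $\alpha\geq e$, then $s=\log\alpha-\log t\geq1-\log t>1$. Hence
\[
dg=se^{-s}e^t\leq t(1-\log t)e^{t-1}<1\leq\log\alpha,
\]
and $\theta>1$.

Differentiating with respect to $\alpha$, with $\beta$ fixed, gives
\[
s'=\frac{s(1-dg)}{d(1-st)},
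\qquad
(\log\theta)'=\frac{1-t}{\alpha}+dg\,s'.
\]
Wherever $\theta=1$, we have $dg=\log\alpha<1$, so both derivatives are positive. Thus $\theta=1$ at exactly one value $\alpha^*(\beta)$, which lies in $(1,e)$.

As $\beta\to\infty$ with $\alpha$ fixed, $dg\leq de^{-d/e}\to0$, so $\theta\to\alpha$. Now let $\beta\to0$ with $\alpha<e$ fixed. The limiting map $y\mapsto\exp(-\alpha e^{-\alpha y})$ has derivative at most $\alpha/e<1$, so its only fixed point is $y_\alpha$. Hence $g\to y_\alpha$ and $\theta\to\alpha y_\alpha<1$. This proves the two limits for $\alpha^*$. Finally, $\tau<1/(\alpha y_\alpha)\to0$ as $\alpha\to\infty$.
\end{proof}

\begin{cor}\label{cor:algorithm}
There are polynomial-time algorithms that, for all fixed $\alpha,\beta>0$, decide correctly with high probability whether the two semantics agree in $AF_n$ and whether $AF_n$ has a stable extension. Their answers ``the semantics agree'' and ``there is no stable extension'' are correct on every finite framework without self-attacks.
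\end{cor}
\begin{proof}
The sets $G$ and $K$ can be computed in polynomial time. The condition $v\prec_Kv$ is a question of reachability with parity. The cycles isolated by $G$ are the cycles formed by those strict attacks $(u,v)$ for which all other attackers of $v$ lie in $G^+$, and odd cycles in a digraph can be detected in polynomial time. Now apply Theorems \ref{thm:agreement} and \ref{thm:existence}, Proposition \ref{prop:core} and Lemma \ref{lem:isolate}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

In sparse random frameworks with positive densities of strict and mutual attacks, agreement and existence are both governed, with high probability, by strict odd cycles. Agreement fails when some admissible set isolates such a cycle, and existence fails when the grounded extension does. The path-based condition of Zhang and Liu, applied to the core, recognizes agreement up to an event of vanishing probability. No other sufficient condition can therefore hold with a larger limiting probability in this model.

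Some questions remain. Our proof of existence does not give an efficient way to find a stable extension, and we do not know whether there is one when $\alpha$ is large and $\beta$ is small. The proof also uses a linear number of switches. It would be interesting to know how quickly $\beta$ may tend to $0$ with $n$ while the two equivalences remain valid.

Finally, the existence criterion is exact only with high probability. A deterministic hypothesis on the attack graph under which it becomes sufficient would answer the existence question of \cite{zl} for individual frameworks.

\end{document}
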